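# NONPARAMETRIC CENSORED AND TRUNCATED REGRESSION WITH HIDDEN THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latent outcome $m_1(x)+\sigma_1(x)e_1$ is censored or truncated by $K-1$ thresholds $m_k(x)+\sigma_k(x)e_k$, with errors independent of each other and of $x$. All $2K$ functions and all $K$ error distributions are unknown. The thresholds are not observed, and the data do not show which observations were censored. This paper proves that every $m_k$ and $\sigma_k$ is identified, up to labels and a normalization at one point, and that no model with fewer components fits. A bounded range of outcomes and of continuous regressors suffices, without exclusion restrictions. The conditions are that the components are nowhere parallel, and that no combination of their location and scale scores solves a linear differential equation with polynomial coefficients. Some condition of this kind is unavoidable. Under these conditions and Hölder smoothness, the functions are estimated uniformly at the optimal rate for uncensored regression. For sufficiently smooth homoscedastic partly linear models with distinct slopes, the slopes are estimated at rate root $n$.

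JEL Codes: C14 C24 C34

Keywords: Nonparametric, Censored Regression, Truncated Regression, Disequilibrium, Sample Selection, Identification

## 1 Introduction

Take $K$ latent variables

$$Y_k^*=m_k(X)+\sigma_k(X)e_k,\qquad k=1,\dots,K,\tag{1}$$

where $X$ is a $d$ vector of regressors and $e_1,\dots,e_K,X$ are mutually independent. The first variable is the outcome of interest and the others are thresholds. In the *censored* model one observes only $X$ and $Y=\max_kY_k^*$. In the *truncated* model one observes $X$ and $Y=Y_1^*$ for units whose outcome exceeds every threshold, and nothing about other units. The functions $m_k,\sigma_k$ and the distribution functions $F_k$ of the errors are unknown.

Economic thresholds are often of this kind. A wage is seen only if it exceeds a reservation wage that varies across workers (Gronau 1974, Nelson 1977). In a rationed market the quantity traded is the smaller of supply and demand, and the data need not say which (Fair and Jaffee 1972, Maddala and Nelson 1974). The classical treatments of these models are parametric.

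Lewbel and Linton (2000) study a single threshold equal to a known constant. They show that the latent regression is identified without a parametric error law, and that censoring does not slow its estimation. This paper obtains both conclusions for any number of hidden thresholds. The main requirements are that no two components move in parallel and that the error laws avoid an explicit exceptional class. Censoring with normal errors is covered whenever the $K$ conditional laws are distinct at each $x$, although the estimator is not told that they are normal. The functions are recovered up to labels and a normalization at one point. With two components and data on the whole line, the error laws and the conditional means are identified as well.

Chen, Dahl and Khan (2005), Chen (2010), and Chen, Lu, Zhou and Zhou (2018) develop the theory for a known threshold, including unknown scale functions. Heckman and Honoré (1989) and Lee and Lewbel (2013) allow several dependent latent variables, but the data must say which one was realized. For a maximum with no such label, Cherapanamjeri et al. (2023), Gaitonde and Mossel (2024) and Zhou (2026) give algorithms for linear $m_k$ and Gaussian regressors. I know of no earlier nonparametric identification theorem or optimal rate for (1) without labels.

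The starting point is that, in both models, the data determine a sum of $K$ unknown functions of $y$, each shifted and rescaled by unknown functions of $x$. Every term moves with $x$, so none can be differenced out. Theorem 1 shows that the sum can nevertheless be separated. Theorem 3 shows that the separation is Lipschitz continuous in a weak norm. This is why the $K$ unknown error laws do not affect the rate in Theorem 4.

## 2 The Censored Regression Functions and Their Derivatives

Let $\mathcal X=[0,1]^d$, and let $J$ be a compact interval of outcomes with nonempty interior $J^\circ$. Only the law of $Y$ on $J$ is used, so further censoring at fixed points outside $J$ is harmless.

Two cases are treated together. In the *location case*, $\sigma_k\equiv1$ and $G$ is the group of translations of $\mathbb R$. In the *location-scale case*, $G$ is the group of maps $u\mapsto\alpha u+\tau$ with $\alpha>0$. Define $\gamma_k(x)\in G$ by

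$$\gamma_k(x)y=\frac{y-m_k(x)}{\sigma_k(x)}.$$

Since $e_k$ has unknown location and scale, fix $x^\circ\in\mathcal X$ and normalize $m_k(x^\circ)=0$ and $\sigma_k(x^\circ)=1$.

A *structure of size $K$* is a list $\theta=(a_k,\gamma_k)_{k\le K}$ of continuous *profiles* $a_k:\mathbb R\to\mathbb R$ and continuous normalized maps $\gamma_k:\mathcal X\to G$. Put

$$L_\theta(x,y)=\sum_{k=1}^Ka_k(\gamma_k(x)y).\tag{2}$$

Two structures are *equivalent* if $L_\theta-L_{\tilde\theta}$ is a function of $x$ alone on $\mathcal X\times J$.

In the censored model, assume that $F_k$ is positive and continuous on the compact range of $\gamma_k(x)y$. Let $a_k=\log F_k$ there, extended continuously to $\mathbb R$. Then

$$\log\Pr(Y\le y\mid X=x)=L_\theta(x,y),$$

so models that generate the same data have equivalent structures.

Call a function, or a Schwartz distribution, *exceptional* if it is annihilated on $J^\circ$ by a nonzero linear differential operator. The operator must have constant coefficients in the location case and polynomial coefficients in the location-scale case. Derivatives are taken in the sense of distributions. In the location case the exceptional functions are the exponential polynomials, that is, the finite sums of terms $cy^je^{\lambda y}$ with complex $c,\lambda$.

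**Assumption A1.** *For $k\ne l$, the ratio $\gamma_k\gamma_l^{-1}$ is not constant on any nonempty open subset of $\mathcal X$.*

In the location case this says that $m_k-m_l$ is nowhere locally constant.

**Assumption A2.** *For every $x$ and $k$, the function $a_k\circ\gamma_k(x)$ is not exceptional.*

**Assumption A2\*.** *For every $x$ and all constants $(c_k,c_k')_{k\le K}$ that are not all zero, with $c'_k=0$ in the location case,*

$$\sum_{k=1}^K(c_k+c_k'y)\,\frac{\partial}{\partial y}a_k(\gamma_k(x)y)\tag{3}$$

*is not exceptional.*

The terms of (3) are the location and scale scores. Assumption A2\* implies A2, because derivatives of exceptional functions are exceptional. To see this, suppose $D=\sum_j p_j\partial^j$ annihilates $a$. If $p_0=0$, this is already an equation for $a'$. Otherwise $(p_0\partial-p_0')D$ annihilates $a$ and has no term of order zero.

**Theorem 1.** *Let $\theta$ have size $K$ and satisfy A1 and A2. Let $\tilde\theta$ be any equivalent structure, of size $\tilde K$.*

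*(a) $\tilde K\ge K$.*

*(b) If $\tilde K=K$, every nonempty open set contains a ball on which, after relabelling, every $\tilde\gamma_k\gamma_k^{-1}$ is constant. In particular, in the location case with all $m_k,\tilde m_k$ continuously differentiable, the unordered lists $(\nabla m_k(x))_k$ and $(\nabla\tilde m_k(x))_k$ agree at every $x$.*

*(c) If $\tilde K=K$ and $\theta$ satisfies A2\*, then after one relabelling $\tilde m_k=m_k$ and $\tilde\sigma_k=\sigma_k$ on $\mathcal X$ for all $k$.*

The proof is in the Appendix. The competitor $\tilde\theta$ need only be continuous. Part (a) identifies $K$ as the smallest size that fits. Larger sizes cannot be excluded, since $F_k=F_k^{1/2}F_k^{1/2}$.

### 2.1 The Exceptional Error Laws

**Proposition 1.** *In the censored model, A2\* holds if the errors are normal and, at each $x$, the $K$ conditional laws of the $Y_k^*$ are distinct.*

PROOF. An exceptional function that extends meromorphically to $\mathbb C$ has finitely many poles. Indeed, its differential equation holds throughout $\mathbb C$, and the leading coefficient must vanish at each pole. It therefore suffices to show that each derivative in (3) has infinitely many poles, and that any two share only finitely many.

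The poles are the points $w=\mu+\sigma z$, where $(\mu,\sigma)$ are the conditional mean and standard deviation and $z$ is a zero of the normal distribution function $\Phi$. There are infinitely many zeros. Otherwise Hadamard's theorem would give $\Phi=Pe^Q$ with polynomials $P,Q$, which is incompatible with the limits of $\Phi$ at $\pm\infty$.

As $|z|\to\infty$ in $\operatorname{Re}z\ge0$, we have $1-\Phi(z)=\Phi(-z)\sim\Phi'(z)/z$. So the large zeros lie in the right half plane and satisfy $\operatorname{Re}z^2=-2\log|z|+O(1)$. Hence $\operatorname{Re}w\asymp|w|$ and

$$\operatorname{Re}(w-\mu)^2=-2\sigma^2\log|w|+O(1).$$

If $(\mu,\sigma)$ and $(\mu',\sigma')$ share infinitely many poles, subtracting their equations gives first $\mu=\mu'$ and then $\sigma=\sigma'$. ■

Some error laws must be excluded. Take the location case with $K=2$ and the Gumbel law $F_1(u)=\exp(-e^{-u})$. For any $m_1,m_2,F_2$ and small $\varepsilon>0$, replace $m_1$ by $\log(e^{m_1}-\varepsilon e^{m_2})$ and $F_2$ by $F_2F_1^\varepsilon$. The law of the data is unchanged.

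More generally, in the location case the exceptional class in Theorem 1(a) cannot be reduced at all. Any exceptional component can be hidden completely by suitable thresholds.

**Theorem 2.** *In the location case, let $a_1$ be a nonconstant exponential polynomial. There is a structure with first profile $a_1$ that satisfies A1, whose other components satisfy A2, and which is equivalent to a structure with one component fewer. All profiles other than $a_1$ can be taken to be logarithms of distribution functions.*

PROOF. The space $W=\operatorname{span}\{a_1',a_1'',\dots\}$ is translation invariant and has finite dimension $r\ge1$. The vectors $(1,\dots,1)$ and $(1,2,\dots,r+1)$ are independent. So we can choose $q_1,\dots,q_{r+1}$ spanning $W$ with $\sum q_j=a_1'$ and $\sum jq_j=0$. Choose antiderivatives $p_j$ of $q_j$ with $\sum p_j=a_1$.

The map $t\mapsto\sum_j[p_j(\cdot-t_j)-p_j]$ is smooth from $\mathbb R^{r+1}$ to $W$. Its derivative at zero is onto, with kernel spanned by $(1,\dots,r+1)$. The implicit function theorem gives a smooth curve $t(z)$ with $t(0)=0$, $t_j'(0)=j$ and

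$$\sum_jp_j(u-t_j(z))=a_1(u).$$

Put $z=\varepsilon(x_1-x_1^\circ)$, $m_1=z$ and $m_{j+1}=z+t_j(z)$. For small $\varepsilon$ these functions have distinct slopes everywhere, and $a_1(y-m_1)=\sum_jp_j(y-m_{j+1})$. Take $a_{j+1}=T\log\Phi$. The competitor drops the first component and uses $\tilde a_{j+1}=T\log\Phi+p_j$. For large $T$ these are negative and increasing on the relevant compact range, so they extend to logarithms of distribution functions. ■

### 2.2 The Error Distributions

Theorem 1 identifies how each latent distribution moves with $x$. The conditional mean $m_k+\sigma_k\mathbb Ee_k$ also depends on the tails of $F_k$, so recovering it needs data outside $J$.

**Proposition 2.** *Let $K=2$ and let A1 and A2\* hold. Among two-component censored models with $F_1,F_2$ continuous and positive on $\mathbb R$, the full conditional law of $Y$ identifies $F_1$ and $F_2$ up to labels.*

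PROOF. By Theorem 1, a competitor has the same $\gamma_k$. Put $p_k=\log(\tilde F_k/F_k)$. Then $p_1\circ\gamma_1(x)+p_2\circ\gamma_2(x)$ is constant for each $x$. Taking $x=x^\circ$ shows that $p_1+p_2$ is constant. Hence $p_2\circ g-p_2$ is constant for some $g=\gamma_2(x)\gamma_1(x)^{-1}\ne\mathrm{id}$. The constant is zero, because $p_2(u)\to0$ as $u\to\infty$.

If $g$ is a translation, $p_2$ is periodic. Otherwise the iterates of $g$ or $g^{-1}$ converge to a fixed point, and $p_2$ is constant. In either case $p_2=0$. Then $p_1$ is constant, and hence zero. ■

### 2.3 Comparison With Other Approaches

The closest econometric argument is that of Kitamura and Laage (2018). They identify finite mixtures whose components are shifted by nonparallel regression functions, using limits of Laplace and Fourier transforms. The use of nonparallel shifts to separate unlabelled components is theirs. The argument here uses only a bounded interval and allows unknown scale functions.

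For linear $m_k$ and constant scales, (2) is a sum of ridge functions, whose decomposition is unique up to polynomials (Buhmann and Pinkus 1999, Pinkus 2013). Eliminating unknown functions to obtain a differential equation is Abel's method in web geometry (Pereira and Pirio 2015). Exponential polynomials arise there for webs with a symmetry (Marín, Pereira and Pirio 2006).

Abel's method differentiates repeatedly in $x$, which would require extra smoothness and estimates of derivatives. The Appendix instead eliminates with finitely many values of $x$. It uses the counting argument by which Tamari (1954) obtained common multiples in group rings of amenable groups.

## 3 Nonparametric Truncated Regression

Let $e_1$ have density $f_1$. Assume that $f_1,F_2,\dots,F_K$ are positive and continuous on the relevant ranges. In the truncated sample, the density of $Y$ given $X=x$ is proportional to

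$$f_1(\gamma_1(x)y)\prod_{k\ge2}F_k(\gamma_k(x)y).\tag{4}$$

Its logarithm is $L_\theta(x,y)$ plus a function of $x$, with $a_1=\log f_1$ and $a_k=\log F_k$ for $k\ge2$. Theorem 1 therefore applies as stated, and the fraction of units truncated is not needed.

The theorem does not say which of the $K$ recovered components is the outcome. That takes a piece of prior information, such as which location function increases most between two given points. Given that label, the proof of Proposition 2 applies with $p_1=\log(\tilde f_1/f_1)$, for densities that are positive and continuous on $\mathbb R$.

Form (4) also covers a sample selection model with dependent errors. Suppose a unit is observed when

$$\ell(X)+\lambda e_1+v>0,$$

where $\lambda\neq0$ and $v$ is independent of $(X,e_1)$, and where $\ell$, $\lambda$ and the law of $v$ are unknown. Before normalization, this is (4) with $K=2$, $F_2(u)=\Pr(v>-\lambda u)$, $\sigma_2=\sigma_1$ and $m_2=m_1-\sigma_1\ell/\lambda$. Theorem 1 does not need $F_2$ to be increasing. Assumption A1 says that $\ell$ is nowhere locally constant.

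Assumption A2\* holds, for example, when $e_1$ is logistic and the thresholds are normal with distinct conditional laws at each $x$. The logistic score has infinitely many poles, all on one vertical line, so the proof of Proposition 1 applies.

A normal outcome error is exceptional, and identification from $J$ then really fails. Take the location case with $K=2$, standard normal $e_1$, and $F_2$ with a positive continuous density. For small $\varepsilon>0$, give $e_1$ variance $1/(1-\varepsilon)$, replace $m_1$ by $(m_1-\varepsilon m_2)/(1-\varepsilon)$, and replace $F_2(u)$ by $F_2(u)e^{-\varepsilon u^2/2}$ on the relevant range. Expression (4) changes only by a factor depending on $x$.

Zhang et al. (2016) study identification when selection depends on the outcome alone. D'Haultfœuille and Maurel (2013) identify a location-scale outcome equation without exclusion restrictions, using arbitrarily large outcomes. Here selection depends on $x$ through unknown functions, and Theorem 1 uses no extreme observations.

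## 4 Estimation

The data are $n$ independent copies $(X_i,Y_i)$. In the truncated model, discard observations with $Y_i\notin J$, and let $n$ and the distribution of $X$ refer to those retained. Let $\pi(x,y)$ be the conditional distribution function of $Y$ in the censored model and its conditional density in the truncated model. In both, $\log\pi-L_\theta$ is a function of $x$.

### 4.1 The First Stage

Divide $\mathcal X$ into cubes of side $h$ and $J$ into bins of length $b$. For $y$ in the bin $B(y)$, define

$$Z_i(y)=\begin{cases}b^{-1}\int_{B(y)}1\{Y_i\le u\}\,du&\text{(censored)},\\ b^{-1}1\{Y_i\in B(y)\}&\text{(truncated)}.\end{cases}$$

Then $\mathbb E[Z_i(y)\mid X_i=x]=\bar\pi(x,y)$, where a bar denotes the average over the bin. Let $s>0$ be the assumed smoothness. Within each cube, regress $Z_i(y)$ by least squares on the polynomials in $X_i$ of degree at most $\lceil s\rceil-1$. Call the fit $\hat\pi(x,y)$, and put $\hat L=\log\max(\hat\pi,1/n)$.

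### 4.2 The Location and Scale Functions

Fix a radius $C_0$. Let $\Theta$ be the set of structures of size $K$ such that:

- each $m_k$ and $\log\sigma_k$ has Hölder norm of order $s$ at most $C_0$;
- each $a_k$ has Hölder norm of order $\max(s,1)$ at most $C_0$ on $J^*$, and is constant on either side of $J^*$.

Here order 1 means Lipschitz, and $J^*$ is a fixed compact interval containing every possible $\gamma_k(x)J$. The set $\Theta$ is compact under uniform convergence. Its members need not satisfy A1 or A2.

For a function $E$ on $J$ define

$$\|E\|_*=\sup\Big\{\Big|\int E\psi\Big|:\ \psi\text{ is 1-Lipschitz, vanishes outside }J,\ \int\psi=0\Big\}.$$

Put $\rho(\theta,\tilde\theta)=\sup_x\|L_\theta(x,\cdot)-L_{\tilde\theta}(x,\cdot)\|_*$. This vanishes exactly when the structures are equivalent.

Let $r_n=(\log n/n)^{s/(2s+d)}$, and take $h\asymp r_n^{1/s}$ and $b\asymp r_n$. The estimator $\hat\theta$ minimizes

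$$\sup_x\|\hat L(x,\cdot)-L_{\tilde\theta}(x,\cdot)\|_*\tag{5}$$

over $\tilde\theta$ in a finite $r_n$-net of $(\Theta,\rho)$.

### 4.3 Partly Linear Models

In the location case, suppose that

$$m_k(x)=\beta_kx_1+\mu_k(x_2,\dots,x_d),\qquad\beta_1<\dots<\beta_K.\tag{6}$$

Take smooth functions $\varphi_1,\dots,\varphi_Q$ supported in the interior of $\mathcal X\times J$. For $j=0,\dots,K$, let $A_j\in\mathbb R^Q$ have entries

$$\iint\log\pi(x,y)\,\partial_{x_1}^{K-j}\partial_y^{j+1}\varphi_q(x,y)\,dx\,dy.$$

These are weighted average derivatives, in the spirit of Powell, Stock and Stoker (1989). Write $\prod_k(t+\beta_k)=t^K+\sum_{j\ge1}c_jt^{K-j}$. The operator $\partial_{x_1}+\beta_k\partial_y$ annihilates the $k$th term of (2), so

$$A_0+c_1A_1+\dots+c_KA_K=0.\tag{7}$$

Replace $\log\pi$ by $\hat L$ and solve (7) by least squares. Let $\hat\beta_1\le\dots\le\hat\beta_K$ be the negatives of the real parts of the roots of the fitted polynomial.

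## 5 Asymptotic Properties

### 5.1 Assumptions

**Assumption B.** *The data come from the censored or the truncated model. Its structure, with profiles taken on $J^*$, belongs to $\Theta$. The density $f_X$ of $X$ lies between two fixed positive constants on $\mathcal X$.*

Error is measured by

$$\Delta(\theta,\tilde\theta)=\min_{\text{relabellings}}\ \max_k\big(\|m_k-\tilde m_k\|_\infty+\|\sigma_k-\tilde\sigma_k\|_\infty\big).$$

### 5.2 The Location and Scale Functions

**Theorem 3.** *Let $\theta_0\in\Theta$ satisfy A1 and A2\*. There are a neighborhood $\mathcal N$ of $\theta_0$ in $\Theta$ and a constant $C$ such that*

$$\Delta(\theta,\tilde\theta)\le C\rho(\theta,\tilde\theta)\qquad\text{for all }\theta\in\mathcal N,\ \tilde\theta\in\Theta.$$

The competitor ranges over all of $\Theta$, so the estimator needs no starting value near the truth.

**Theorem 4.** *Let $\theta_0$ be the structure of a model satisfying A1, A2\* and B. Let $\mathcal P$ be the set of laws in that model that satisfy B with structure $\theta\in\mathcal N$.*

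*(a) For some $C$, $\ \sup_{\mathcal P}\Pr[\Delta(\hat\theta,\theta)>Cr_n]\to0$.*

*(b) Suppose that at $\theta_0$ the Hölder norm of $m_1$ is less than $C_0$. In the censored model, suppose also that the Kullback–Leibler divergence of the law of $e_1+t$ from that of $e_1$ is $O(t^2)$, as it is for normal errors. Then for some $c>0$,*

$$\liminf_n\ \inf_{\check\theta}\ \sup_{\mathcal P}\Pr[\Delta(\check\theta,\theta)\ge cr_n]>0,$$

*where the infimum is over all estimators.*

The rate $r_n$ is Stone's (1982) optimal uniform rate for a fully observed regression. It is attained here for every $s>0$ and every fixed $K$.

### 5.3 Partly Linear Coefficients

**Theorem 5.** *In the location case, let (6) and B hold, with $s>2d$ and $f_X$ continuous. Suppose that for each $k$ there is an $x$ for which $a_k\circ\gamma_k(x)$ is not a polynomial on $J$. Then there are test functions $\varphi_1,\dots,\varphi_Q$ for which $A_1,\dots,A_K$ are linearly independent. For any such choice, with $h\asymp n^{-1/(2s)}/\log n$ and $b\asymp n^{-1/4}/\log n$, the vector $\sqrt n(\hat\beta-\beta)$ converges in law to a centered normal vector.*

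The condition on the profiles is weaker than A2. For example, it allows Gumbel errors.

## 6 Extensions and Conclusions

Outside the exceptional cases, neither identification nor the uncensored rate depends on knowing the thresholds or knowing which observations they affected.

The number of components can also be estimated. Let $\hat K$ be the smallest size for which the minimum of (5) is at most $r_n^{1/2}$. Under A1, A2 and B, the minimum is $O_p(r_n)$ at the true size by Lemma 6 below. At smaller sizes it stays away from zero, by Theorem 1(a) and compactness. Thus $\Pr(\hat K=K)\to1$.

The results have limits. Independence of the errors is maintained, apart from the dependence allowed in Section 3. Assumption A2\* is sufficient but is not claimed to be necessary, and the converse in Theorem 2 covers only the location case. The constant in Theorem 3 is not explicit. No efficient algorithm for (5), and no limit distribution for its minimizer, is given.

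## A Appendix

Give $G$ the coordinates $(\alpha,\tau)$, with $\alpha=1$ in the location case. Let $\mathcal A$ be the ring of finitely supported distributions on $G$ under convolution, and identify $g\in G$ with its point mass. The ring acts on the right on distributions $H$ on $\mathbb R$ by

$$\langle H\cdot\nu,\psi\rangle=\big\langle\nu,\ g\mapsto\langle H\circ g,\psi\rangle\big\rangle,\qquad\psi\in C_c^\infty(\mathbb R).$$

Thus $H\cdot g=H\circ g$ and $(H\cdot\nu)\cdot\nu'=H\cdot(\nu\nu')$. For continuous $H$,

$$\langle H\circ g,\psi\rangle=\int H(u)\,\alpha^{-1}\psi\big((u-\tau)/\alpha\big)\,du.\tag{8}$$

This is smooth in $g$. Locally uniform convergence of $H$ gives locally uniform convergence of all its derivatives in $g$.

The derivative $\partial_\alpha^i\partial_\tau^j$ at the identity acts as $H\mapsto y^iH^{(i+j)}$. These operators are linearly independent. So nonzero elements of $\mathcal A$ supported at the identity act as nonzero differential operators, of the type in the definition of "exceptional". In particular, the product of two such elements is nonzero. A tangent vector $\xi=(c',c)$ at the identity is identified with its directional derivative, so that $H\cdot\xi=(c+c'y)H'$.

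For $0<\varepsilon\le1/2$ define:

- $R_\varepsilon=\{g\in G:|\alpha-1|\le\varepsilon,\ |\tau|\le\varepsilon\}$;
- $\Psi_\varepsilon$, the set of $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=0$ and $g(\operatorname{supp}\psi)\subset J$ for all $g\in R_\varepsilon$;
- $\mathcal S(M,\varepsilon)$, the set of distributional limits of sequences of signed measures with at most $M$ atoms, all in $R_\varepsilon$.

Passing to a subsequence along which the atoms converge shows that $\mathcal S(M,\varepsilon)\subset\mathcal A$. On this set put $\|\nu\|=\max_{0\le i,j<M}|\langle\nu,\alpha^i\tau^j\rangle|$.

Call sequences $g_j(1),g_j(2),\dots$ in $G$, for $j=1,\dots,P$, *separated* if $i\mapsto g_j(i)g_l(i)^{-1}$ is injective whenever $j\ne l$. Call a convergent sequence $z_i\to z_0$ in $\mathcal X$ *admissible* if the sequences $\gamma_k(z_i)$, $i\ge1$, are separated. Under A1 the level sets of the ratios are closed and nowhere dense. So any open set whose closure contains $z_0$ contains an admissible sequence tending to $z_0$: choose each term to avoid finitely many level sets.

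To *center* a structure at $z_0$, replace $a_k$ by $a_k\circ\gamma_k(z_0)$ and $\gamma_k$ by $\gamma_k(z_0)^{-1}\gamma_k$. This moves the normalization to $z_0$. It preserves $L_\theta$, the assumptions and admissibility.

### A.1 Main Results

The theorems follow from six lemmas, which are proved in A.2.

**Lemma 1.** *(a) For $\nu\in\mathcal S(M,\varepsilon)$ and smooth $\phi$,*

$$|\langle\nu,\phi\rangle|\le C_M\|\nu\|\,\|\phi\|_{C^{2M}(R_\varepsilon)}.$$

*Hence a sequence bounded in $\|\cdot\|$ has a convergent subsequence. If $\nu^n\to\nu$ and $\phi^n\to\phi$ in $C^{2M}$, then $\langle\nu^n,\phi^n\rangle\to\langle\nu,\phi\rangle$.*

*(b) Fix $H$ and $M$. Suppose that for every $\varepsilon$ there is a nonzero $\omega\in\mathcal S(M,\varepsilon)$ such that $H\cdot\omega$ vanishes on $\Psi_\varepsilon$. Then $H$ is exceptional.*

**Lemma 2.** *For each $N$ there is an $M$, and for each $N$ and $\varepsilon$ a $\delta>0$, with the following property. Given $g_{ji}\in R_\delta$ for $j<N$ and $i\le N$, there are signed measures $\nu_1,\dots,\nu_N$, not all zero, with*

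$$\sum_ig_{ji}\nu_i=0\qquad(j<N).$$

*They have at most $M$ atoms in total, and $R_\delta\cdot\operatorname{supp}\nu_i\subset R_\varepsilon$.*

**Lemma 3.** *Let $g_j(i)$, $j\le P$, be separated sequences, and let $S\subset\{1,\dots,P\}$. For $j\in S$ let $\xi_j(1),\xi_j(2),\dots$ be distinct tangent vectors. There is a set $I$ of $P+|S|$ indices for which the system*

$$\sum_{i\in I}g_j(i)\nu_i=0\quad(j\le P),\qquad\sum_{i\in I}\xi_j(i)g_j(i)\nu_i=0\quad(j\in S)$$

*has only the zero solution in $\mathcal A$.*

**Lemma 4.** *Let $g_j(i)\to\mathrm{id}$, $j\le P$, be separated sequences, and let $u_1,\dots,u_P$ be continuous. If $\sum_ju_j\circ g_j(i)$ is constant on $J$ for each $i$, then every $u_j$ is exceptional.*

**Lemma 5.** *Let $\theta$ satisfy A2\*, let $z_i\to z_0$ be admissible, and let $0<\eta_n\to0$. Let $a_k^n,\tilde a_k^n$ be continuous, with $a_k^n\to a_k$ locally uniformly. Suppose that for each $i\ge0$ there are elements $g_k^n(i),\tilde g_k^n(i)\in G$ such that, as $n\to\infty$,*

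$$g_k^n(i)\to\gamma_k(z_i),\qquad\tilde g_k^n(i)g_k^n(i)^{-1}=\mathrm{id}+\eta_n\xi_k(i)+o(\eta_n)$$

*in coordinates, and*

$$E_i^n=\sum_ka_k^n\circ g_k^n(i)-\sum_k\tilde a_k^n\circ\tilde g_k^n(i)\quad\text{satisfies}\quad\|E_i^n\|_*=o(\eta_n).$$

*Then $\xi_k(i)=\xi_k(0)$ for all $k$ and all large $i$.*

No bound on the competing profiles $\tilde a_k^n$ is required.

**Lemma 6.** *Let B hold, $h,b\to0$ and $nh^db/\log n\to\infty$. With probability at least $1-C/n$, for all $x$ and all 1-Lipschitz $\psi$ vanishing outside $J$,*

$$\int\psi(\hat L-\log\pi)\,dy=\int\frac\psi\pi(\hat\pi-\bar\pi)\,dy+O\Big(b^2+h^{2s}+\frac{\log n}{nh^db}\Big),\tag{9}$$

*and the integral on the right is $O\big(h^s+\sqrt{\log n/(nh^d)}\big)$. The constants are uniform over laws satisfying B.*

**Proof of Theorem 1.** Take any admissible sequence $z_i\to z_0$, and center both structures at $z_0$. Pass to a subsequence along which the ratio of any two of the $K+\tilde K$ maps is either constant or injective. All the maps tend to the identity, so a constant ratio is the identity.

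Group the maps that coincide along the subsequence. Within each group, add the true profiles and subtract the competing ones. By Lemma 4 each resulting function is exceptional. Different true components lie in different groups. By A2, each of these groups contains a competing component. This proves (a). When $\tilde K=K$ it also gives, after relabelling,

$$\tilde\gamma_k(z_i)=\gamma_k(z_i)\quad\text{for all }k\text{ and all }i\text{ in the subsequence}.\tag{10}$$

For (b), shrink the given open set finitely many times to a ball on which each ratio $\tilde\gamma_l\gamma_k^{-1}$ is either constant or nowhere locally constant. Choose an admissible sequence in the ball along which the ratios of the second kind are also injective. The ratios matched in (10) must then be of the first kind. The statement about gradients holds on a dense set, and hence everywhere by continuity.

For (c), fix any $z_0$ and obtain (10). We claim that the centered maps satisfy $\tilde\gamma_k=\gamma_k$ near $z_0$. If not, there are $x_n\to z_0$ with

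$$0<\eta_n=\max_k|\tilde\gamma_k(x_n)\gamma_k(x_n)^{-1}-\mathrm{id}|\to0.$$

Along a subsequence, these differences divided by $\eta_n$ converge to a nonzero vector $(\xi_k(0))_k$. Apply Lemma 5 with the fixed profiles $a_k,\tilde a_k$. For $i=0$ use the values of $\gamma_k,\tilde\gamma_k$ at $x_n$, and for $i\ge1$ use their values at $z_i$. Every $\|E_i^n\|_*$ is zero, and $\xi_k(i)=0$ for $i\ge1$ by (10). The lemma gives $\xi_k(0)=0$ for all $k$, a contradiction.

Return to the original normalization. Near every point, the $\tilde\gamma_k$ are a permutation of constant left multiples of the $\gamma_k$. By A1, the permutation and the constants agree on overlapping neighborhoods. Since $\mathcal X$ is connected, they are the same everywhere. Evaluating at $x^\circ$ shows that the constants are the identity. ■

**Proof of Theorem 3.** If the claim fails, there are $\theta^n\to\theta_0$ and $\tilde\theta^n\in\Theta$ with $\Delta_n>n\rho_n$, where $\Delta_n$ and $\rho_n$ are the two distances between $\theta^n$ and $\tilde\theta^n$. Since $\Delta$ is bounded, $\rho_n\to0$. Along a subsequence, $\tilde\theta^n$ converges to a structure equivalent to $\theta_0$. By Theorem 1(c), after relabelling, $\tilde\gamma_k^n$ and $\gamma_k^n$ have the same uniform limit. Put

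$$\eta_n=\max_{k,x}|\tilde\gamma_k^n(x)\gamma_k^n(x)^{-1}-\mathrm{id}|,\qquad\xi_k^n=\frac{\tilde\gamma_k^n(\gamma_k^n)^{-1}-\mathrm{id}}{\eta_n}.$$

Then $\eta_n\to0$ and $0<\Delta_n\le C\eta_n$, so $\rho_n=o(\eta_n)$. The continuous functions $\xi^n=(\xi_k^n)_k$ have supremum norm one and vanish at $x^\circ$.

They are also equicontinuous. Otherwise, along a subsequence, there are $x_n,x_n'\to z_0$ such that $\xi^n(x_n)$ and $\xi^n(x_n')$ have different limits. Take a sequence $z_i\to z_0$ admissible for $\theta_0$. By a diagonal argument, arrange that $\xi^n(z_i)$ converges for each $i$. Apply Lemma 5 twice, using $x_n$ and then $x_n'$ for the index $i=0$. Both limits equal $\lim_n\xi^n(z_i)$ for all large $i$, a contradiction.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous $\xi$ with supremum norm one and $\xi(x^\circ)=0$. Since $\mathcal X$ is connected, the open set $\{\xi\ne0\}$ has a boundary point $z_0$ in $\mathcal X$, and $\xi(z_0)=0$. Take an admissible sequence in this open set tending to $z_0$. Lemma 5 gives $\xi(z_i)=0$ for large $i$, a contradiction. ■

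**Proof of Theorem 4.** With the chosen $h$ and $b$, we have $\log n/(nh^d)\asymp r_n^2$, so both bounds in Lemma 6 are $O(r_n)$. The seminorm $\|\cdot\|_*$ ignores functions of $x$. Thus $\sup_x\|\hat L-L_\theta\|_*\le Cr_n$ with probability at least $1-C/n$. By the definition of $\hat\theta$,

$$\rho(\theta,\hat\theta)\le2\sup_x\|\hat L-L_\theta\|_*+r_n.$$

Theorem 3 now gives (a).

For (b), take $T\asymp h^{-d}$ disjoint rescaled copies of a smooth bump, of width $h$ and height $c_0h^s$, that vanish at $x^\circ$. Form $T$ alternatives to $\theta_0$ by adding one bump to $m_1$, holding everything else fixed, including $f_X$. For small $c_0$ and large $n$ they belong to $\mathcal N$. They are $c_0h^s$ apart in $\Delta$, because by A1 a nontrivial relabelling gives a distance bounded away from zero.

Changing $m_1(x)$ by $t$ changes the conditional law by a divergence $O(t^2)$. In the censored model this holds because $Y$ is a function of the latent variables. In the truncated model it holds because the log densities on $J$ differ uniformly by $O(t)$. So the divergence of each alternative sample law from the original is at most

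$$Cc_0^2nh^{2s+d}\le C'c_0^2\log T.$$

For small $c_0$, Fano's inequality (Tsybakov 2009, Chapter 2) shows that no test identifies the alternative with maximal error probability tending to zero. This gives (b). ■

**Proof of Theorem 5.** Suppose that $\sum_{j\ge1}v_jA_j=0$ for every choice of test function. Put $V(t)=\sum_{j\ge1}v_jt^{K-j}$ and $u_k=a_k(y-m_k(x))$. Then $\sum_kV(-\beta_k)\partial_y^{K+1}u_k=0$ in the interior of $\mathcal X\times J$. Applying $\prod_{l\ne k}(\partial_{x_1}+\beta_l\partial_y)$ gives

$$V(-\beta_k)\prod_{l\ne k}(\beta_l-\beta_k)\,\partial_y^{2K}u_k=0.$$

By assumption and continuity, $\partial_y^{2K}u_k\ne0$. So $V$ has $K$ roots and degree less than $K$, which forces $v=0$. Finitely many test functions therefore give rank $K$.

Consider one entry $A=\iint\chi\log\pi$, and put $v=\chi/\pi$. Since $s>2d$, both $h^s$ and the remainder in (9) are $o(n^{-1/2})$. With the weights $w_i$ in (13) below,

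$$\hat A-A=\frac1n\sum_i\int W_i(y)\,[Z_i(y)-\bar\pi(X_i,y)]\,dy+o_p(n^{-1/2}),$$

where $W_i(y)=n\int w_i(x)v(x,y)\,dx$.

Let $\Sigma_0$ be the Gram matrix of the monomials on the unit cube. Uniformly over cubes, the matrix $\hat\Sigma$ in (13) equals $f_X\Sigma_0+o_p(1)$, with $f_X$ evaluated anywhere in the cube. The average of the monomial vector over a cube is the column of $\Sigma_0$ for the constant monomial. Since $v$ is uniformly continuous,

$$\sup_{i,y}\big|W_i(y)-v(X_i,y)/f_X(X_i)\big|=o_p(1).$$

Define

$$\zeta_i=\frac1{f_X(X_i)}\begin{cases}\int v(X_i,y)1\{Y_i\le y\}\,dy&\text{(censored)},\\ v(X_i,Y_i)&\text{(truncated)}.\end{cases}$$

Then $\max_i|\int W_iZ_i-\zeta_i|$ is bounded by an $o_p(1)$ quantity that depends only on the regressors. Conditioning on the regressors and using Chebyshev's inequality gives

$$\hat A-A=\frac1n\sum_i\big(\zeta_i-\mathbb E[\zeta_i\mid X_i]\big)+o_p(n^{-1/2}).$$

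The entries are thus jointly asymptotically normal. The least squares solution is a smooth function of them at rank $K$. Simple real roots are smooth functions of the coefficients of a polynomial. The delta method completes the proof. ■

### A.2 Proofs of Lemmas

**Proof of Lemma 1.** (a) The atoms of a measure $\nu$ lie on an $M\times M$ grid in $R_\varepsilon$, or on $M$ points in the location case. Interpolate $\phi$ on this grid by a polynomial $p$ of degree less than $M$ in each variable. In Newton's form, the coefficients are divided differences, which are bounded by $\|\phi\|_{C^{2M}(R_\varepsilon)}$ however close the nodes are. The Newton basis polynomials have bounded coefficients. Since $\langle\nu,\phi\rangle=\langle\nu,p\rangle$, the inequality follows, and it passes to limits. The remaining statements follow from the inequality and the sequential Banach–Alaoglu theorem.

(b) Take $\varepsilon\to0$ and normalize $\|\omega\|=1$. By (a), a subsequence converges to a distribution $D$. It is supported at the identity, and it is nonzero because $\|D\|=1$. Each $\psi\in C_c^\infty(J^\circ)$ with zero integral belongs to $\Psi_\varepsilon$ for small $\varepsilon$, so $\langle H\cdot D,\psi\rangle=0$. Thus $(H\cdot D)'=0$ on $J^\circ$. ■

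**Proof of Lemma 2.** Let $\Gamma$ be the free metabelian group on generators $x_{ji}$. It is solvable, hence amenable. Følner's (1955) criterion gives a finite set $\Lambda\subset\Gamma$, depending only on $N$, with

$$\sum_{j,i}|x_{ji}\Lambda\,\triangle\,\Lambda|<|\Lambda|.$$

Since $G$ is metabelian, $x_{ji}\mapsto g_{ji}$ extends to a homomorphism. Let $w(g)$ count the elements of $\Lambda$ mapped to $g$. Then

$$\sum_{j,i}\sum_g|w(g_{ji}^{-1}g)-w(g)|<\sum_gw(g).$$

Write both sides as sums over the level sets $\{w\ge t\}$, $t=1,2,\dots$. Some level set $U$ must satisfy $\sum_{j,i}|g_{ji}U\,\triangle\,U|<|U|$.

Look for measures $\nu_i$ supported on $U$. There are $N|U|$ unknown masses. The number of scalar equations is at most

$$\sum_{j<N}\Big|\bigcup_ig_{ji}U\Big|\le(N-1)|U|+\sum_{j,i}|g_{ji}U\setminus U|<N|U|.$$

So a nonzero solution exists. Take $M=N|\Lambda|$. The elements of $U$ are words in the $g_{ji}^{\pm1}$ whose length is bounded in terms of $N$. The support condition therefore holds for small $\delta$. ■

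**Proof of Lemma 3.** Put $N=P+|S|$. Choose $N$ indices one after another, so that no ratio $g_j(i)g_l(i)^{-1}$, $j\ne l$, at a new index is a product of at most $N$ ratios at earlier indices. Each step excludes finitely many values, so injectivity makes this possible. Let $I$ be the resulting set.

Order $G$ by declaring $g<g'$ if $g(u)<g'(u)$ for all large $u$. This total order is preserved by left multiplication. Suppose there is a nonzero solution. For each $\nu_i\ne0$, let $t_i$ be the largest point of its support, and put $T_j=\max_ig_j(i)t_i$. Form a bipartite graph on $\{1,\dots,P\}$ and $I$, joining $j$ to $i$ when $g_j(i)t_i=T_j$.

The terms at $T_j$ must cancel, so each $j$ has at least two neighbors. Suppose $j\in S$ has exactly two, $i$ and $i'$. The parts of $g_j(i)\nu_i$ and $g_j(i')\nu_{i'}$ at $T_j$ are then $DT_j$ and $-DT_j$, with $D\ne0$ supported at the identity. The second equation gives $(\xi_j(i)-\xi_j(i'))D=0$, which is impossible. So each $j\in S$ has at least three neighbors.

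The graph has $P+N$ vertices and at least $2P+|S|=P+N$ edges, so it contains a cycle. Where the cycle passes through $j,i,l$, we have $T_jT_l^{-1}=g_j(i)g_l(i)^{-1}$. The product of these ratios around the cycle is the identity. The ratio at the last chosen index on the cycle is therefore a product of fewer than $N$ ratios at earlier indices. This contradicts the choice of $I$. ■

**Proof of Lemma 4.** By symmetry it suffices to treat $u_1$. Fix $\varepsilon$, and take $M$ and $\delta$ from Lemma 2 with $N=P$. Discard initial terms so that every $g_j(i)$ lies in $R_\delta$. Choose $I$ by Lemma 3 with $S=\emptyset$. Lemma 2 gives a nonzero $(\nu_i)_{i\in I}$ with $\sum_ig_j(i)\nu_i=0$ for $j\ne1$. By Lemma 3, $\omega=\sum_ig_1(i)\nu_i$ is nonzero. It belongs to $\mathcal S(M,\varepsilon)$, and

$$u_1\cdot\omega=\sum_{i\in I}\Big(\sum_ju_j\circ g_j(i)\Big)\cdot\nu_i$$

vanishes on $\Psi_\varepsilon$. Apply Lemma 1(b). ■

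**Proof of Lemma 5.** It suffices to show that every subsequence of the indices $i\ge1$ has a further subsequence on which the conclusion holds.

*Reductions.* Multiply all group elements with subscript $k$ on the left by $\gamma_k(z_0)^{-1}$, and adjust the profiles so that $E_i^n$ is unchanged. This centers $\theta$ at $z_0$ and changes $\xi_k(\cdot)$ by a fixed linear bijection.

Pass to a subsequence of $i\ge1$ on which each $\xi_k(i)$ is constant or injective. Let $S$ be the set of $k$ for which it is injective. For $k\notin S$, let $\xi_k^\ast$ be the constant value. Multiply $\tilde g_k^n(i)$ on the left by the group element with coordinates $\mathrm{id}-\eta_n\xi_k^\ast$, and adjust $\tilde a_k^n$ so that $E_i^n$ is unchanged. This subtracts $\xi_k^\ast$ from $\xi_k(i)$ for every $i\ge0$. So we may assume that $\xi_k(i)=0$ for $k\notin S$ and $i\ge1$. We will show that $S=\emptyset$ and that every $\xi_k(0)$ is zero.

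*A limiting identity.* Fix $N$ and $\varepsilon$, with $M$ and $\delta$ from Lemma 2. Let $I$ be a set of $N$ indices for which every $\gamma_k(z_i)$ lies in $R_{\delta/2}$. For large $n$, let $(\nu_i^n)_{i\in I}$ be the solution from Lemma 2 of a system of $N-1$ equations that includes

$$\sum_{i\in I}\tilde g_k^n(i)\nu_i^n=0,\qquad k=1,\dots,K.\tag{11}$$

Normalize $\max_i\|\nu_i^n\|=1$. By Lemma 1(a), along a subsequence of $n$ we have $\nu_i^n\to\nu_i\in\mathcal S(M,\varepsilon)$, with not all $\nu_i$ zero. Taking limits in (11) gives $\sum_i\gamma_k(z_i)\nu_i=0$ for all $k$. Also by (11),

$$-\frac1{\eta_n}\sum_ig_k^n(i)\nu_i^n=\sum_i\frac{\tilde g_k^n(i)-g_k^n(i)}{\eta_n}\,\nu_i^n\ \longrightarrow\ \omega_k:=\sum_i\xi_k(i)\gamma_k(z_i)\nu_i,$$

where the differences are differences of point masses. The left side shows that $\omega_k\in\mathcal S(M,\varepsilon)$.

Equation (11) removes the competing profiles exactly:

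$$\sum_iE_i^n\cdot\nu_i^n=\sum_ka_k^n\cdot\Big(\sum_ig_k^n(i)\nu_i^n\Big).$$

Fix $\psi\in\Psi_\varepsilon$. For $g\in R_\varepsilon$, the test function in (8) and its derivatives in $g$ up to order $2M$ are supported in $J$, have zero integral and are uniformly Lipschitz. Lemma 1(a) therefore gives

$$|\langle E_i^n\cdot\nu_i^n,\psi\rangle|\le C\|E_i^n\|_*=o(\eta_n).$$

Divide by $\eta_n$ and let $n\to\infty$, using $a_k^n\to a_k$ and Lemma 1(a). This gives

$$\sum_ka_k\cdot\omega_k\ \text{ vanishes on }\Psi_\varepsilon.\tag{12}$$

*The set $S$ is empty.* Suppose $k_0\in S$. Take $N=K+|S|$, and choose $I$ by Lemma 3 among sufficiently large indices. Use the $N-1$ equations consisting of (11) and

$$\sum_ig_k^n(i)\nu_i^n=0,\qquad k\in S\setminus\{k_0\}.$$

These extra equations give $\omega_k=0$ for $k\in S\setminus\{k_0\}$. For $k\notin S$, $\omega_k=0$ because $\xi_k(i)=0$. If $\omega_{k_0}$ were also zero, $(\nu_i)$ would be a nonzero solution of the system in Lemma 3. So $\omega_{k_0}\ne0$, and by (12), $a_{k_0}\cdot\omega_{k_0}$ vanishes on $\Psi_\varepsilon$. This holds for every $\varepsilon$ with the same $M$. By Lemma 1(b), $a_{k_0}$ is exceptional, contrary to A2.

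*Every $\xi_k(0)$ is zero.* Take $N=K+1$. Let $I$ consist of the index $0$ and $K$ large indices chosen by Lemma 3 with $S=\emptyset$. Use only the equations (11). Then $\nu_0\ne0$, since otherwise the remaining $\nu_i$ would contradict Lemma 3. As $\gamma_k(z_0)=\mathrm{id}$, we have $\omega_k=\xi_k(0)\nu_0$.

Put $H=\sum_ka_k\cdot\xi_k(0)$. By (12), $H\cdot\nu_0$ vanishes on $\Psi_\varepsilon$. This holds for every $\varepsilon$, so $H$ is exceptional by Lemma 1(b). But $H$ has the form (3) at $x=z_0$. Assumption A2\* gives $\xi_k(0)=0$ for all $k$. ■

**Proof of Lemma 6.** Under B, $\pi$ is bounded above and away from zero, Lipschitz in $y$, and Hölder of order $s$ in $x$, all uniformly. The same Hölder property holds for $\bar\pi$ and its integrals in $y$.

In a cube $\mathcal C$, let $p(x)$ be the vector of monomials in coordinates rescaled to the unit cube. Then $\hat\pi(x,y)=\sum_iw_i(x)Z_i(y)$, where

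$$w_i(x)=\frac{p(x)'\hat\Sigma^{-1}p(X_i)}{nh^d}1\{X_i\in\mathcal C\},\qquad\hat\Sigma=\frac1{nh^d}\sum_{X_i\in\mathcal C}p(X_i)p(X_i)'.\tag{13}$$

There are $O(n)$ pairs of a cube and a bin. Each use of Bernstein's inequality below, combined with a union bound, therefore fails with probability at most $C/n$.

First, $\hat\Sigma-\mathbb E\hat\Sigma\to0$ uniformly over cubes, and the eigenvalues of $\mathbb E\hat\Sigma$ are bounded above and away from zero. So $\hat\Sigma^{-1}$ and $\sum_i|w_i(x)|$ are bounded. The weights reproduce polynomials, so

$$\sum_iw_i(x)\bar\pi(X_i,y)-\bar\pi(x,y)=O(h^s).$$

Second, the vectors $p(X_i)1\{X_i\in\mathcal C\}[Z_i(y)-\bar\pi(X_i,y)]$ are centered, bounded by $C/b$, and have variances at most $Ch^d/b$. Hence

$$\sup_{x,y}|\hat\pi-\bar\pi|=O\Big(h^s+\sqrt{\log n/(nh^db)}\Big).\tag{14}$$

Third, the integrals $\int_{\min J}^tZ_i(y)\,dy$ are bounded by a constant. The same argument at bin endpoints $t$, with linear interpolation between them, gives

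$$\sup_{x,t}\Big|\int_{\min J}^t(\hat\pi-\bar\pi)\,dy\Big|=O\Big(h^s+\sqrt{\log n/(nh^d)}\Big).\tag{15}$$

Since $|\bar\pi-\pi|\le Cb$, (14) and a Taylor expansion show that $\hat L-\log\pi$ equals $(\hat\pi-\pi)/\pi$ up to the remainder in (9). The function $v=\psi/\pi$ is uniformly Lipschitz in $y$, so

$$\int v(\bar\pi-\pi)=\int(v-\bar v)(\bar\pi-\pi)=O(b^2).$$

This proves (9). Integration by parts and (15) bound the integral on its right side. ■
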